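\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\begin{center}
{\large\textbf{How many spanning trees are needed for the (logarithmic) least squares optimality of the arithmetic (geometric) mean of weight vectors?}}\\[8mm]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Boz\'oki and Tsyganok proved that the logarithmic least squares weights of an incomplete pairwise comparison matrix with a connected graph are the geometric mean of the weight vectors of all $S$ spanning trees. We ask how many trees can be left out if the unweighted mean of the rest has to remain exactly optimal for every matrix with the given graph. The number of trees kept must be a multiple of the exponent $\eps$ of the critical group of the graph, and a single matrix with elements $1/2$, $1$, $2$ already forces this. The main result is a converse: in a 3-connected graph with at least $10^5$ nodes, every multiple of $\eps$ between $S^{0.99}$ and $S-S^{0.99}$ is attained. Such a graph needs all of its spanning trees if and only if its critical group is cyclic. We also prove that the minimum is exactly $\eps$ for almost all graphs. Combined with a theorem of Nguyen and Wood, this shows that the proportion of labelled graphs on $n$ nodes that need every spanning tree tends to $1/(\zeta(3)\zeta(5)\zeta(7)\cdots)\approx 79.35\%$. In the limit, a further $11.57\%$ need exactly half of the trees.
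\end{abstract}

\section{Introduction}

A decision maker who compares $n$ objects in pairs usually gives more judgements than are necessary to determine their weights. Each minimal sufficient set of judgements suggests its own weight vector, and averaging all of these suggestions is known to solve a least squares problem. Since their number is typically huge, it is natural to look for a smaller selection with the same average. This paper studies how small such a selection can be.

\subsection{Incomplete matrices and the (logarithmic) least squares problem}

Let $G$ be a connected simple graph with node set $V=\{1,\ldots,n\}$, $n\ge2$, and $m$ edges. A \emph{multiplicative pairwise comparison matrix} $\mathbf{A}$ with graph $G$ has known elements $a_{ik}=1/a_{ki}>0$ on the edges $e(i,k)$, and its other off-diagonal elements are missing. Its elementwise logarithm $\mathbf{B}$ is an \emph{additive} matrix, with $b_{ik}=-b_{ki}$.

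The least squares (LS) problem is to minimize $\sum (b_{ik}-y_i+y_k)^2$, the sum being taken over the edges, subject to $y_1=0$. If $\mathbf{y}^{LS}$ is its solution, then $\mathbf{w}^{LLS}=\exp\mathbf{y}^{LS}$ solves the logarithmic least squares (LLS) problem for $\mathbf{A}$.

An additive matrix can be viewed as a flow on $G$, with divergence $(\dv\mathbf{B})_i=\sum_{k:\,e(i,k)\in E(G)}b_{ik}$. Let $\mathbf{L}$ be the Laplacian matrix of $G$, and let $\mathbf{L}_0$ be $\mathbf{L}$ without its first row and column.

\begin{theorem}[Boz\'oki, F\"ul\"op and R\'onyai \cite{BFR}]\label{thm:BFR}
The vector $\mathbf{y}^{LS}$ is the unique solution of $\mathbf{L}\mathbf{y}=\dv\mathbf{B}$, $y_1=0$.
\end{theorem}

\subsection{Aggregations of weight vectors calculated from some of the spanning trees}

Let $\mathcal{T}$ be the set of spanning trees of $G$, and let $S=|\mathcal{T}|$. For $T\in\mathcal{T}$, let $y^T_v$ be the sum of the elements of $\mathbf{B}$ along the path of $T$ from node $v$ to node 1, and put $\mathbf{w}^T=\exp\mathbf{y}^T$. Aggregating these vectors was proposed by Tsyganok \cite{Tsy} and by Siraj, Mikhailov and Keane \cite{SMK}. Our starting point is the following result.

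\begin{theorem}[Boz\'oki and Tsyganok \cite{BT}]\label{thm:BT}
For every matrix with a connected graph, $\mathbf{y}^{LS}=\frac1S\sum_{T\in\mathcal{T}}\mathbf{y}^T$. Equivalently, $\mathbf{w}^{LLS}$ is the geometric mean of the vectors $\mathbf{w}^T$, $T\in\mathcal{T}$.
\end{theorem}

The complete case is due to Lundy, Siraj and Greco \cite{LSG}, and the electrical counterpart of the identity goes back to Kirchhoff \cite{Kir}. Several ways of avoiding the full enumeration have been suggested. Kadenko, Tsyganok, Sz\'adoczki and Boz\'oki \cite{KTSB} select trees of small diameter. Greco, Siraj and Lundy \cite{GSL} and Tsyganok and Mulesa \cite{TM} draw random samples. These methods are not designed to preserve the identity in Theorem \ref{thm:BT}, which is what we require.

\begin{definition}
A nonempty set $\mathcal{F}\subseteq\mathcal{T}$ is \emph{exact} if $\mathbf{y}^{LS}=\frac{1}{|\mathcal{F}|}\sum_{T\in\mathcal{F}}\mathbf{y}^T$ for every additive matrix with graph $G$. The smallest size of an exact set is denoted by $\nu(G)$.
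\end{definition}

In multiplicative terms, the geometric mean over $\mathcal{F}$ is always LLS optimal. Exactness does not depend on which node is used for scaling.

Theorem \ref{thm:BT} says that $\mathcal{T}$ is exact, so $\nu(G)\le S$. For the complete graph this bound is very wasteful. The stars give the columns of $\mathbf{A}$, whose geometric mean is optimal \cite{CW}, so $n$ of the $n^{n-2}$ trees suffice. We shall see that this example is not typical.

\subsection{The critical group}

\begin{definition}
The \emph{critical group} (or sandpile group) of $G$ is $K(G)=\Z^{n-1}/\mathbf{L}_0\Z^{n-1}$. Its \emph{exponent} $\eps=\eps(G)$ is the largest order of an element. Equivalently, $\eps$ is the least common denominator of the elements of $\mathbf{L}_0^{-1}$.
\end{definition}

Up to isomorphism, the group does not depend on the numbering of the nodes, and it has $S$ elements \cite{Biggs}. Thus $\eps$ divides $S$, and $\eps=S$ if and only if $K(G)$ is cyclic.

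\begin{example}\label{ex:circuit}
The electric circuit in \cite[Section 3]{BT} has four nodes, and only the edge $e(1,4)$ is missing. Here
\[
\mathbf{L}_0=\begin{pmatrix}3&-1&-1\\-1&3&-1\\-1&-1&2\end{pmatrix},\qquad
\mathbf{L}_0^{-1}=\frac18\begin{pmatrix}5&3&4\\3&5&4\\4&4&8\end{pmatrix},
\]
so $\eps=S=8$. The six-node graph in \cite[Example 1.1]{BT} has $S=11$, a prime, so $\eps=11$.
\end{example}

It is known that $K(G)$ governs the denominators of the least squares projection, see Biggs \cite{Biggs} and Lheem, Li, Quines and Zhang \cite{LLQZ}. From this it is a short step to see that $\eps$ divides the size of every exact set. Our main contribution is the opposite direction, the existence of exact sets.

The closest result of this kind that we know is due to Kuperberg, Lovett and Peled \cite{KLP}. They find subsets with prescribed averages under a divisibility condition, but they assume a transitive group of symmetries, which the spanning trees of a general graph do not have. We use two other standard ideas: rounding at a vertex of a polytope, as in Beck and Fiala \cite{BF}, and setting aside a reserve that absorbs the final error, as in R\"odl, Ruci\'nski and Szemer\'edi \cite{RRS}.

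Section 2 proves the lower bound for all connected graphs and its converse for large 3-connected graphs. Section 3 determines $\nu(G)$ for almost all graphs. Section 4 discusses the scope of the results and lists open questions.

\section{Main result: the sizes of exact sets of spanning trees}

\begin{theorem}\label{thm:lower}
\textbf{(lower bound)} For every connected graph $G$ there is a multiplicative matrix $\mathbf{A}$ with graph $G$ and known elements in $\{1/2,1,2\}$ that has the following property. If $\mathbf{w}^{LLS}$ is the geometric mean of the weight vectors of $N$ spanning trees, with repetitions allowed, then $\eps$ divides $N$. In particular, $\eps$ divides the size of every exact set.
\end{theorem}

The bound thus holds even if the trees are selected after the judgements are known. The converse provides sets that work for all judgements at once.

\begin{theorem}\label{thm:main}
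\textbf{(converse)} Let $G$ be 3-connected with $n\ge10^5$, and let $N$ be an integer with $S^{0.99}\le N\le S-S^{0.99}$. Then $G$ has an exact set of size $N$ if and only if $\eps$ divides $N$. Consequently, for such a graph,
\begin{itemize}
\item[(a)] $\eps\le\nu(G)\le\max\{\eps,\,2S^{0.99}\}$;
\item[(b)] $\nu(G)=S$ if and only if $K(G)$ is cyclic.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $\mathbf{z}\in\Z^{n-1}$ whose class in $K(G)$ has order $\eps$. Let $y_1=0$, and let $y_2,\ldots,y_n\in[0,1)$ be the fractional parts of the coordinates of $\mathbf{L}_0^{-1}\mathbf{z}$. Then $N\mathbf{y}$ is an integer vector if and only if $\eps$ divides $N$. The vector $\mathbf{L}\mathbf{y}$ is integral, because its last $n-1$ coordinates are integers and the sum of all its coordinates is zero.

Consider the flow problem
\[
\dv\mathbf{B}=\mathbf{L}\mathbf{y},\qquad -1\le b_{ik}\le1\quad\text{for all edges } e(i,k).
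\]
It has the solution $b_{ik}=y_i-y_k$. Its data are integers, so the integrality theorem of network flows gives a solution with $b_{ik}\in\{-1,0,1\}$. (A similar representation of group elements, by orientations, appears in \cite{ABKS}.) Put $a_{ik}=2^{b_{ik}}$ for this solution.

By Theorem \ref{thm:BFR}, $w_i^{LLS}=2^{y_i}$. On the other hand, every $w_i^T$ is a power of 2 with an integer exponent. If $N$ trees have geometric mean $\mathbf{w}^{LLS}$, then $N\mathbf{y}$ is integral, so $\eps$ divides $N$.
\end{proof}

The proof of Theorem \ref{thm:main} is based on moving a leaf of a tree. We identify a directed path or cycle with the unit flow along it. Let $\pi_v^T$ be the path of $T$ from $v$ to 1.

Let $v\ne1$, and let $C$ be a directed cycle that enters $v$ from $i$ and leaves $v$ towards $k$. Let $\tau(v,C)$ be the number of spanning trees $U$ of $G-v$ that contain the path $C-v$. Each such $U$ gives an ordered pair
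\[
T=U\cup e(v,i),\qquad T'=U\cup e(v,k)
\]
of spanning trees of $G$, which we call a \emph{switch of type} $(v,C)$. Node $v$ is a leaf in both trees, so
\begin{equation}\label{eq:switch}
\pi_v^{T'}-\pi_v^T=C,\qquad \pi_u^{T'}=\pi_u^T\quad\text{for all } u\ne v.
\end{equation}
Different switches of the same type have no tree in common.

\begin{definition}
Let $t>0$. A 2-connected graph is \emph{$t$-flexible} if for every $v\neq1$ it has a spanning tree $R_v$ with the following property. Every directed fundamental cycle of $R_v$ is the sum of at most two directed cycles $C$, each passing through $v$ and satisfying $\tau(v,C)\ge t$.
\end{definition}

\begin{lemma}\label{lem:absorb}
Let $G$ be $t$-flexible. If $\eps$ divides $N$ and $\min\{N,S-N\}\ge 8n^9S/t$, then $G$ has an exact set of size $N$.
\end{lemma}

\begin{proof}
\emph{Coordinates.} Fix a direction on every edge. Let $J$ be the set of pairs $(v,e)$ with $v\ne1$ and $e\notin E(R_v)$, and let $d=|J|=(n-1)(m-n+1)$. Define $\mathbf{x}^T\in\{-1,0,1\}^J$ by $x^T_{(v,e)}=\pi_v^T(e)$, and let $\bar{\mathbf{x}}$ be the mean of these vectors over $\mathcal{T}$.

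By Theorem \ref{thm:BT}, $\bar x_{(v,e)}$ equals $y_v^{LS}$ for the additive matrix that is 1 on $e$ and 0 on the other edges. By Theorem \ref{thm:BFR}, $\eps\bar{\mathbf{x}}$ is therefore integral, and so is $N\bar{\mathbf{x}}$.

It suffices to find $\mathcal{F}\subseteq\mathcal{T}$ with
\begin{equation}\label{eq:goal}
|\mathcal{F}|=N,\qquad \sum_{T\in\mathcal{F}}\mathbf{x}^T=N\bar{\mathbf{x}}.
\end{equation}
Indeed, for each $v\ne1$ the flow $\frac1N\sum_{T\in\mathcal{F}}\pi_v^T-\frac1S\sum_{T\in\mathcal{T}}\pi_v^T$ then has zero divergence and is supported on the tree $R_v$, so it is zero. Hence the means of $y_v^T$ over $\mathcal{F}$ and over $\mathcal{T}$ agree for every $\mathbf{B}$, and $\mathcal{F}$ is exact.

For each $j=(v,e)\in J$, direct the fundamental cycle of $e$ with respect to $R_v$ along $e$, and decompose it as in the definition of flexibility. This assigns one or two types $(v,C)$ to $j$. By (\ref{eq:switch}), the difference $\mathbf{x}^{T'}-\mathbf{x}^T$ of a switch depends only on its type, and
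\begin{equation}\label{eq:unit}
\text{the differences of the types assigned to $j$ add up to the $j$th unit vector.}
\end{equation}
List the assigned types for all $j$, treating repetitions as separate types. The list has length $q\le2d$.

Put $M=d+1\le n^3/2$ and $r=4Mq$. Then $4qr\le64M^3\le8n^9$, so
\begin{equation}\label{eq:room}
\min\{N,S-N\}\ge 4qrS/t.
\end{equation}
Since $t\le S$, this gives $\min\{N,S-N\}\ge r$. Since the minimum is at most $S/2$, it also gives $t\ge2r$.

\emph{The reserve.} Choose $2M$ switches of each listed type so that the $r$ trees involved are all different. A greedy choice works, because a type has at least $t\ge2r$ switches and each tree already used excludes at most one of them. Let $\mathcal{R}$ be the set of these $r$ trees. Each type still has at least $t/2$ switches disjoint from $\mathcal{R}$. We call these switches \emph{free}.

For each type, take the first tree from $M$ of its reserved switches and the second tree from the other $M$. This gives a set $\mathcal{F}_0\subset\mathcal{R}$ of size $r/2$. Suppose that we may replace trees of $\mathcal{F}_0$ by their partners in the reserved switches. By (\ref{eq:unit}), we can then change $\sum_{T\in\mathcal{F}_0}\mathbf{x}^T$ by any integer vector of maximum norm at most $M$, without changing the number of trees.

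\emph{A fractional solution.} Give each tree outside $\mathcal{R}$ the coefficient $\alpha=(N-r/2)/(S-r)$. By (\ref{eq:room}),
\begin{equation}\label{eq:alpha}
\min\{\alpha,1-\alpha\}\ge\frac{\min\{N,S-N\}}{2S}\ge\frac{2qr}{t}.
\end{equation}
The remaining error is
\[
\mathbf{g}=N\bar{\mathbf{x}}-\sum_{T\in\mathcal{F}_0}\mathbf{x}^T-\alpha\sum_{T\notin\mathcal{R}}\mathbf{x}^T
=\alpha\sum_{T\in\mathcal{R}\setminus\mathcal{F}_0}(\mathbf{x}^T-\bar{\mathbf{x}})-(1-\alpha)\sum_{T\in\mathcal{F}_0}(\mathbf{x}^T-\bar{\mathbf{x}}),
\]
so $\|\mathbf{g}\|_\infty\le r$. For each $j$ and each type assigned to $j$, transfer a total coefficient $g_j$ (possibly negative) from the first trees to the second trees of the free switches of this type. Divide it equally among these switches. By (\ref{eq:unit}), this removes the error.

A given coefficient changes by at most $2r/t$ for each of the $q$ types, so it stays in $[0,1]$ by (\ref{eq:alpha}). Therefore the polytope defined by
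\[
0\le\beta_T\le1\quad(T\notin\mathcal{R}),\qquad
\sum_{T\notin\mathcal{R}}\beta_T=N-\frac r2,\qquad
\sum_{T\notin\mathcal{R}}\beta_T\,\mathbf{x}^T=N\bar{\mathbf{x}}-\sum_{T\in\mathcal{F}_0}\mathbf{x}^T
\]
is nonempty.

\emph{Rounding.} There are $d+1=M$ equations, so a vertex of this polytope has at most $M$ fractional coordinates. Their sum is an integer, hence they can be rounded to 0 or 1 with the sum preserved. Let $\mathcal{F}_1$ consist of the trees with coefficient 1 after rounding.

Then $|\mathcal{F}_0\cup\mathcal{F}_1|=N$, and the vector $N\bar{\mathbf{x}}-\sum_{T\in\mathcal{F}_0\cup\mathcal{F}_1}\mathbf{x}^T$ has maximum norm at most $M$. It is integral because $N\bar{\mathbf{x}}$ is. Replacements within the reserve remove it, and (\ref{eq:goal}) follows.
\end{proof}

To verify flexibility we use the following observation. Let $Z$ be a directed cycle that avoids $v$. Take two paths from $v$ to $Z$ that have only $v$ in common and meet $Z$ only in their last nodes. These nodes cut $Z$ into two arcs. Closing each arc through $v$ by the two paths gives directed cycles $C_1,C_2$, which traverse the paths in opposite directions. Hence
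\begin{equation}\label{eq:fan}
Z=C_1+C_2.
\end{equation}
The task is to choose $Z$ and the paths so that many spanning trees remain available.

\begin{lemma}\label{lem:three}
Let $G$ be 3-connected, and let node 1 have maximum degree. Then $S\ge2^{(n-2)/2}$, and $G$ is $t$-flexible with $t=S^{1/72}/(3\sqrt n)$.
\end{lemma}

\begin{proof}
\emph{Two counting bounds.} Let $H$ be a 2-connected graph, and let $P$ be a path in $H$ with at least one edge. We claim that the number of spanning trees of $H$ containing $P$ is at least
\begin{equation}\label{eq:st}
\prod_{u\in V(H)\setminus V(P)}(\deg_Hu-1)^{1/2}.
\end{equation}
By the $st$-numbering theorem \cite{LEC}, the nodes can be ordered so that the ends of a given edge of $P$ come first and last, and every other node $u$ has $d^-_u\ge1$ earlier and $d_u^+\ge1$ later neighbours. We use the order in both directions, as Itai and Rodeh \cite{IR} do.

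Let every node outside $P$ choose an earlier neighbour. The chosen edges and $P$ form a spanning tree. Different choices give different trees, since each choice is the first step towards $P$ in the tree. This yields $\prod d_u^-$ trees, and later neighbours yield $\prod d_u^+$ trees. As $d_u^-d_u^+\ge\deg_Hu-1$, the larger of these numbers is at least (\ref{eq:st}). Taking $H=G$ and a single edge for $P$, we get $S\ge2^{(n-2)/2}$.

From now on fix $v\ne1$ and put $H=G-v$, which is 2-connected. For a cycle $C$ through $v$, (\ref{eq:st}) with $P=C-v$ is a lower bound on $\tau(v,C)$.

For a second bound, let $X$ be the set of neighbours of node 1 that are not on $C$. For every nonempty $X'\subseteq X$, the path $C-v$ and the edges from 1 to $X'$ form a forest. Since $H-1$ is connected, this forest extends to a spanning tree of $H$ using only edges of $H-1$. Different sets $X'$ give different trees. Therefore
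\begin{equation}\label{eq:hub}
\tau(v,C)\ge\max\{1,2^{|X|}-1\}\ge2^{|X|-1}.
\end{equation}

\emph{Node costs.} Define two cost functions, both zero at $v$. For $u\ne v$, let $\omega_1(u)=\log_2(\deg_Hu-1)$, and let $\omega_2(u)$ be 1 if $u$ is adjacent to node 1 and 0 otherwise. Denote their totals by $W_1$ and $W_2$.

A spanning tree is determined by the first steps towards $v$, so $S\le\prod_{u\ne v}\deg_Gu$. If $\deg_Hu\ge3$, then $\deg_Gu\le(\deg_Hu-1)^2$. If $\deg_Hu=2$, then $\deg_Gu=3$ and $u$ is adjacent to $v$. There are at most $\deg_Gv\le\deg_G1\le W_2+1$ nodes of the latter kind. Thus
\[
\log_2S\le2W_1+2W_2+2.
\]
Let $\omega$ be the cost function with the larger total $W$. Then $W\ge(\log_2S-2)/4$, and every cost lies between 0 and $\log_2n$. By (\ref{eq:st}) or (\ref{eq:hub}), every cycle $C$ through $v$ satisfies
\begin{equation}\label{eq:cost}
\log_2\tau(v,C)\ge\tfrac12\,\omega(V\setminus V(C))-1.
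\end{equation}

\emph{Cheap cycles.} Let $R_v$ be a tree of cheapest paths from $v$, where the cost of a path is the total cost of its nodes. By Menger's theorem, every other node is joined to $v$ by three internally disjoint paths. So its path to $v$ in $R_v$ costs at most $W/3+\log_2n$. The nodes of a fundamental cycle $Z$ lie on two such paths, hence
\[
\omega(V\setminus V(Z))\ge W/3-2\log_2n.
\]
If $Z$ passes through $v$, we use $Z$ itself. Otherwise, the fan version of Menger's theorem gives three paths from $v$ to $Z$ that pairwise share only $v$ and meet $Z$ only in their last nodes. Discard the one with the most expensive interior, and apply (\ref{eq:fan}) to the other two.

In both cases, every cycle $C$ that we use satisfies
\[
\omega(V\setminus V(C))\ge\tfrac13\,\omega(V\setminus V(Z))\ge W/9-\log_2n.
\]
Now (\ref{eq:cost}) gives $\log_2\tau(v,C)\ge\frac1{72}\log_2S-\frac12\log_2n-\frac{37}{36}$. Since $2^{37/36}<3$, the lemma follows.
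\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Divisibility is necessary by Theorem \ref{thm:lower}. For sufficiency, number the nodes so that node 1 has maximum degree. By Lemmas \ref{lem:absorb} and \ref{lem:three}, a multiple $N$ of $\eps$ is the size of an exact set whenever
\[
\min\{N,S-N\}\ge24\,n^{19/2}S^{71/72}.
\]
We have $0.99-71/72=7/1800$. For $n\ge10^5$,
\[
S^{7/1800}\ge2^{7(n-2)/3600}\ge24\,n^{19/2},
\]
which proves the first statement. Note also that $S^{0.99}\le S/3$.

For (a), if $\eps=S$, then Theorem \ref{thm:BT} applies. If $S^{0.99}\le\eps<S$, then $\eps\le S/2$, and we take $N=\eps$. If $\eps<S^{0.99}$, we take a multiple of $\eps$ between $S^{0.99}$ and $2S^{0.99}$.

For (b), a cyclic group gives $\nu(G)\ge\eps=S$. Otherwise $\eps\le S/2$, and (a) gives $\nu(G)\le2S/3$.
\end{proof}

\textbf{Remark.} Theorem \ref{thm:lower} needs no assumption on the size of the graph. In particular, both graphs of Example \ref{ex:circuit} need all of their spanning trees. For the circuit, the matrix with $a_{21}=1/a_{12}=2$ and all other known elements 1 is a witness, since its LLS weight vector is $(1,2^{5/8},2^{3/8},2^{1/2})^\top$.

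\begin{example}\label{ex:small}
(Graphs where few trees suffice and the lower bound is attained)

For the complete graph with $n\ge3$, we have $\mathbf{L}_0^{-1}=(\mathbf{I}+\mathbf{J})/n$, where $\mathbf{J}$ is the all-one matrix. Thus $\eps=n$, and the $n$ stars form a smallest exact set.

The Petersen graph has $S=2000$. For each node $c$, the paths of length at most two from $c$ form a spanning tree. Scale its additive weight vector by $y_c=0$, which affects the mean only by an additive constant. Let $\mathbf{Y}$ be the sum of these ten vectors, let $\mathbf{z}=\dv\mathbf{B}$, and let $\mathbf{M}$ be the adjacency matrix. Writing $\sim$ for adjacency,
\[
Y_u=\sum_{k\sim u}\Big(b_{uk}+\sum_{c\sim k,\ c\ne u}(b_{uk}+b_{kc})\Big)=4z_u+(\mathbf{M}\mathbf{z})_u.
\]
Since $\mathbf{M}^2+\mathbf{M}=2\mathbf{I}+\mathbf{J}$ and $\mathbf{J}\mathbf{z}=\mathbf{0}$, we get $\mathbf{L}\mathbf{Y}=(3\mathbf{I}-\mathbf{M})(4\mathbf{I}+\mathbf{M})\mathbf{z}=10\,\mathbf{z}$. So the ten trees form an exact set. Every prime factor of $S$ divides $\eps$, hence $\nu(G)=\eps=10$.
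\end{example}

\section{Random graphs of comparisons}

In the random graph $G(n,p)$, each pair is compared independently with probability $p$. For $p=1/2$, all labelled graphs are equally likely. We say that an event holds \emph{with high probability} if its probability tends to 1 as $n\to\infty$. In the range below the graph is connected with high probability, so disconnected graphs do not affect the limits.

\begin{theorem}\label{thm:random}
Let $(\ln n)^2/n\le p\le1/2$. With high probability, the sizes of the exact sets of $G=G(n,p)$ are precisely $\eps,2\eps,\ldots,S$, and $\nu(G)=\eps>n^{\ln(np)}$.
\end{theorem}

\begin{theorem}\label{thm:limit}
For $G=G(n,1/2)$, the ratio $S/\nu(G)$ converges in distribution to a random positive integer $\kappa$. With $c=\prod_{i\ge1}\zeta(2i+1)^{-1}$,
\[
\Pr(\kappa=1)=c\approx0.7935,\qquad
\Pr(\kappa=2)=\frac{7c}{48}\approx0.1157,\qquad
\Pr(\kappa=3)=\frac{13c}{324}\approx0.0318.
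\]
In particular, $\nu(G)\ge S/f(n)$ with high probability for every function $f(n)\to\infty$.
\end{theorem}

We first show that good expansion permits a much smaller threshold than $S^{0.99}$. Let $\Delta$ be the maximum degree of $G$, and let $\lambda_2$ be the second smallest eigenvalue of $\mathbf{L}$.

\begin{lemma}\label{lem:expander}
Suppose that $\Delta\ge40\ln n$ and $\lambda_2\ge\Delta/2$. If $\eps$ divides $N$ and $\min\{N,S-N\}\ge\Delta^{40\ln n}$, then $G$ has an exact set of size $N$.
\end{lemma}

\begin{proof}
The inequalities $n>\Delta\ge40\ln n$ force $n>\Delta>200$. Put $D=\lceil8\ln n\rceil\le\Delta/4$.

Deleting a node decreases $\lambda_2$ by at most 1 \cite{Fiedler}. So after deleting at most $D$ nodes we have a connected graph whose Laplacian $\mathbf{L}'$ has all of its nonzero eigenvalues in $[\Delta/4,2\Delta]$. Every element of $(\mathbf{I}-\mathbf{L}'/(2\Delta))^D$ is then at least $1/n-(7/8)^D>0$. Hence this graph has diameter at most $D$. In particular, $G$ is 2-connected.

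Let $R_v$ be a breadth-first search tree from $v$. A fundamental cycle $Z$ has at most $2D+1$ edges. If it avoids $v$, take a shortest path from $v$ to $Z$ and delete its nodes other than $v$. In the remaining graph, take a shortest path from $v$ to the rest of $Z$. Both paths have at most $D$ edges. By (\ref{eq:fan}), every fundamental cycle is the sum of at most two cycles through $v$ of length at most $4D$. Let $C$ be one of them.

Let $H=G-v$, and let $S_H$ be its number of spanning trees. Extend a path $P$ of $H$ by an edge $e$ to a new node $u$. Given a spanning tree of $H$ containing $P$, replace the first edge on its path from $u$ to $P$ by $e$. The result is a spanning tree containing $P\cup e$, and each such tree arises at most $\Delta$ times. Building $C-v$ edge by edge, we obtain
\[
\tau(v,C)\ge S_H\,\Delta^{-4D}.
\]

By the matrix-tree theorem, $S=\det(\mathbf{L}_H+\mathbf{D}_v)$, where $\mathbf{D}_v$ is the diagonal 0--1 matrix marking the neighbours of $v$. Take an orthonormal eigenbasis of $\mathbf{L}_H$, with eigenvalues $0=\theta_1<\theta_2\le\dots\le\theta_{n-1}$. In this basis the diagonal elements $\delta_i\ge0$ of $\mathbf{D}_v$ add up to $\deg_Gv$, and $\delta_1=\deg_Gv/(n-1)$. We have $\theta_2\ge\Delta/4$ and $\prod_{i\ge2}\theta_i=(n-1)S_H$. Hadamard's inequality gives
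\[
S\le\delta_1\prod_{i\ge2}(\theta_i+\delta_i)\le\Delta\,S_H\exp(\Delta/\theta_2)\le \mathrm{e}^4\Delta\,S_H.
\]
Thus $G$ is $t$-flexible with $S/t=\mathrm{e}^4\Delta^{4D+1}$. As $8\mathrm{e}^4\le\Delta^2$ and $n^9\le\Delta^{2\ln n}$, we have $8n^9S/t\le\Delta^{34\ln n+7}\le\Delta^{40\ln n}$. Lemma \ref{lem:absorb} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
All inequalities below are meant for large $n$. By Chernoff's bound, $np/2\le\Delta\le3np/2$ with high probability.

We also use the matrix Chernoff bound \cite{Tropp}. Consider a sum of independent positive semidefinite matrices of order at most $n$ and norm at most $\rho$, whose expectation has smallest eigenvalue $\sigma$. For $0\le\delta\le1$, the smallest eigenvalue of the sum is at most $(1-\delta)\sigma$ with probability at most $n\exp(-\delta^2\sigma/(2\rho))$. Apply this to $\mathbf{L}$, as a sum over the pairs of nodes, on the orthogonal complement of the all-one vector. With $\rho=2$, $\sigma=np$ and $\delta=1/4$, it gives $\lambda_2\ge3np/4$ with high probability.

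On these events the hypotheses on $\Delta$ and $\lambda_2$ in Lemma \ref{lem:expander} hold, and
\[
\Delta^{40\ln n}\le Q:=(np)^{41\ln n},\qquad S\ge\frac1n\Big(\frac{3np}{4}\Big)^{n-1}>(np)^{n/2}.
\]
Every positive multiple $N<S$ of $\eps$ satisfies $\min\{N,S-N\}\ge\eps$. In view of Theorems \ref{thm:BT} and \ref{thm:lower}, it remains to prove that $\eps>Q$ with high probability.

Fix a prime $\ell$, and suppose that $\mathbf{L}$ has nullity $j$ modulo $\ell$. A symmetric matrix of rank $n-j$ has a nonsingular principal submatrix of order $n-j$. So there is a partition $V=I\cup X$ with $|X|=j$ such that $\mathbf{L}_{II}$ is invertible modulo $\ell$ and
\begin{equation}\label{eq:schur}
\mathbf{L}_{XX}\equiv\mathbf{L}_{XI}\mathbf{L}_{II}^{-1}\mathbf{L}_{IX}\pmod\ell.
\end{equation}
For a fixed partition, reveal all pairs that have a node in $I$. This determines $\mathbf{L}_{II}$, including its diagonal, and $\mathbf{L}_{IX}$. Now (\ref{eq:schur}) leaves at most one possibility for each of the $\binom j2$ pairs inside $X$. Since $p\le1-p$, the probability of nullity $j$ is at most
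\[
\binom nj(1-p)^{\binom j2}\le\Big(\frac{\mathrm{e}n}{j}\,\mathrm{e}^{-p(j-1)/2}\Big)^j.
\]
Let $k=\lfloor n/(100\ln n)\rfloor$. For $j>k$, the expression in parentheses is at most $100\,\mathrm{e}\,(\ln n)\,n^{-1/300}\le1/2$. So the probability that the nullity exceeds $k$ for some prime $\ell\le Q$ is at most $Q2^{-k}$. This tends to 0, because $\ln Q\le41(\ln n)^2$.

Suppose that none of these nullities exceeds $k$, and that $\eps\le Q$. Every prime factor of $S$ divides $\eps$, so it is at most $Q$. The minimum number of generators of the Sylow $\ell$-subgroup of $K(G)$ is the nullity of $\mathbf{L}_0$ modulo $\ell$, which is one less than that of $\mathbf{L}$. Hence $K(G)$ is generated by $k$ elements, and
\[
S\le\eps^k\le Q^k\le(np)^{0.41n}.
\]
This contradicts $S>(np)^{n/2}$.
\end{proof}

To deduce Theorem \ref{thm:limit}, we recall the known distribution of the critical group. For a finite abelian group $\Gamma$, let $\gamma(\Gamma)$ be the number of perfect symmetric bilinear pairings $\Gamma\times\Gamma\to\mathbb{C}^*$, divided by $|\Gamma|\,|\mathrm{Aut}\,\Gamma|$. For a prime $\ell$, put $c_\ell=\prod_{i\ge1}(1-\ell^{-2i-1})$, so that $c=\prod_\ell c_\ell$. Then
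\[
\mu_\ell(\Gamma)=(1-\ell^{-1})\,c_\ell\,\gamma(\Gamma)
\]
is a probability distribution on the isomorphism classes of finite abelian $\ell$-groups \cite{CKLPW,Wood}.

\begin{theorem}[Nguyen and Wood {\cite[Theorem 1.22]{NW}}]\label{thm:NW}
Fix $k_0$, and fix a finite abelian $\ell$-group $\Gamma_\ell$ for each prime $\ell<k_0$. Consider the event that the Sylow $\ell$-subgroup of $K(G(n,1/2))$ is isomorphic to $\Gamma_\ell$ for all $\ell<k_0$ and is cyclic for all $\ell\ge k_0$. Its probability tends to $\prod_{\ell<k_0}\mu_\ell(\Gamma_\ell)\prod_{\ell\ge k_0}c_\ell$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
By Theorem \ref{thm:random}, we may replace $S/\nu(G)$ by $S/\eps$.

Choose independent random groups $\Gamma_\ell$ with laws $\mu_\ell$. Since $\gamma(\Z/\ell^a)=\ell^{-a}$ for $a\ge0$, the group $\Gamma_\ell$ is cyclic with probability $c_\ell$. As $\sum_\ell(1-c_\ell)<\infty$, almost surely all but finitely many of these groups are cyclic. So
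\[
\kappa=\prod_\ell\frac{|\Gamma_\ell|}{\text{exponent of }\Gamma_\ell}
\]
is a positive integer, and $\Pr(\kappa=1)=c$.

The limit in Theorem \ref{thm:NW} is the probability of the corresponding event for the sequence $(\Gamma_\ell)$. Given $\eta>0$, we can choose $k_0$ and finitely many of these disjoint events with total limiting probability above $1-\eta$. Each event determines $S/\eps$, and it prescribes the same value for $\kappa$. This proves convergence in distribution.

Finally, for a prime $\ell$, the equation $\kappa=\ell$ means that $\Gamma_\ell\cong\Z/\ell^a\times\Z/\ell$ for some $a\ge1$ and that all the other groups are cyclic. For $a=1$ there are $\ell^2(\ell-1)$ pairings and $\ell(\ell-1)(\ell^2-1)$ automorphisms, so $\gamma=1/(\ell(\ell^2-1))$. For $a\ge2$ there are $\ell^a(\ell-1)^2$ pairings and $\ell^{a+1}(\ell-1)^2$ automorphisms, so $\gamma=\ell^{-a-2}$. Therefore
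\[
\Pr(\kappa=\ell)=c\,(1-\ell^{-1})\Big(\frac1{\ell(\ell^2-1)}+\sum_{a\ge2}\ell^{-a-2}\Big)
=c\,\Big(\frac1{\ell^2(\ell+1)}+\frac1{\ell^4}\Big).
\]
This is $7c/48$ for $\ell=2$ and $13c/324$ for $\ell=3$.
\end{proof}

\section{Conclusions}

For about four graphs in five, the words `all spanning trees' in the theorem of Boz\'oki and Tsyganok cannot be weakened. For a typical remaining graph, the best possible saving is a small integer factor. That factor is $S/\eps$, which can be computed from the Laplacian in polynomial time without listing any trees. The reduction from $n^{n-2}$ trees to $n$ for complete matrices thus has no analogue for a typical pattern of missing elements.

The lower bound concerns exact equality and equally weighted trees, as Theorem \ref{thm:BT} does. It places no restriction on weighted means or on approximation by sampling.

The converse has been proved only under the hypotheses stated above. We have not tried to optimize the constants $10^5$ and $0.99$, and we know of no connected graph for which a positive multiple $N\le S$ of $\eps$ fails to be the size of an exact set. Is $\nu(G)=\eps(G)$ for every connected graph? Small graphs, which matter most in multi-criteria applications, would require a different argument. It would also be interesting to know when the spanning trees can be partitioned into $S/\eps$ exact sets, and which filling patterns, besides those in Example \ref{ex:small}, have exact sets with only $n$ trees.

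\end{document}
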